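# How many covariates can the weighted partial copula test handle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted partial copula test of conditional independence depends on a weight function chosen by the user. This paper determines how fast the number $d$ of covariates may grow with the sample size $n$. Take standard Gaussian covariates, known conditional margins, and a fixed single-index conditional copula whose density is bounded above and below and whose departure from independence has Hermite rank $\ell\ge1$ in the index. Some sequence of deterministic weights and critical values makes both error probabilities vanish, uniformly in the direction of the index, if and only if $d=o(n^{1/\ell}\log n)$. The lower bound covers every square-integrable weight. One explicit Gaussian weight attains it for all $\ell$, whereas the customary bandwidth $\sqrt d$ loses the logarithm. We also study the test as originally implemented, with weight $\exp(-\|t\|^2)$, least-squares margins and the bootstrap, in the Gaussian linear model with $d\log n=o(n)$. Its limiting power against a fixed negative partial correlation drops from one to zero as $d$ crosses $2\log n/\log 3$. Against a positive one it equals one throughout.

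## 1 Introduction

Two continuous variables $Y_1$ and $Y_2$ are conditionally independent given a vector $X\in\mathbb R^d$ when their conditional copula $C(u\mid X)$ equals $u_1u_2$ almost surely. Call this hypothesis $\mathcal H_0$. In graphical modelling and in variable selection, $X$ collects all the remaining variables, so $d$ is rarely small.

Bianchi, Elgui and Portier (2020) test $\mathcal H_0$ through the *weighted partial copula*
$$W(u,t)=E\big[(C(u\mid X)-u_1u_2)\,w(t-X)\big].$$
Their statistic $\hat T_n$ is the squared $L^2$ norm of a rank-based estimate of $W$. For fixed $d$, their Theorem 4 shows that $\hat T_n$ vanishes under $\mathcal H_0$ and stays away from zero otherwise. It needs uniformly consistent margins and an integrable weight $w$ whose Fourier transform is almost everywhere nonzero. Part of their motivation is that tests built on local estimates lose power as $d$ grows. The weight is left free, and their Remark 2 reports that it seems to matter little in practice.

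This paper asks how far that separation result extends to growing $d$ when $w$ is chosen in the best possible way. We work with standard Gaussian covariates and known margins, so that the estimation of the margins plays no part. The alternative is a fixed conditional copula, with density bounded above and below, that depends on one linear index $\theta^\top X$. Let $\ell$ be the lowest degree of a polynomial in the index that is not orthogonal to $C(u\mid X)-u_1u_2$. For $\ell\ge1$, some deterministic weight separates this alternative from $\mathcal H_0$, uniformly in $\theta$, exactly when
$$d=o\big(n^{1/\ell}\log n\big).$$
When $d$ is of larger order, then for every weight and most directions the laws of $\hat T_n$ under the two hypotheses merge. Consequently, separation from all such alternatives is possible if and only if $d=n^{o(1)}$.

The weight $\exp(-\|t\|^2)$ used in the original experiments fails much earlier, and in a stronger sense. Consider the Gaussian linear model of those experiments, with estimated margins, the bootstrap and $d\log n=o(n)$. Beyond $d=2\log n/\log3$ the test becomes one-sided: its power against any fixed negative partial correlation tends to zero.

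**Related literature.** The closest work on the second result is Tan and Zhu (2022). They show that the integrated conditional moment test for regression, and its wild bootstrap, can break down when the number of covariates diverges. A related effect of diagonal terms on distance correlation is described by Székely and Rizzo (2013). The dominance of the diagonal is thus a known mechanism. What is added here is the location of the transition, the limiting power inside it, and the dependence on the sign of the association.

The loss of power of kernel tests in high dimension is studied by Ramdas et al. (2015), Zhu et al. (2020) and Han and Shen (2021). Yan and Zhang (2023), the closest work to the first result, relate the sample size needed by a kernel two-sample test to the order of the first moment at which the two laws differ. These papers take the kernel from a prescribed family. Our lower bound holds for every square-integrable weight, with no condition of smoothness, sign, isotropy or scale, and it is matched including the logarithm. We know of no earlier result of this kind.

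Averaging over alternatives to bound the power of an omnibus test is classical (Janssen, 2000; Escanciano, 2009), and polynomial-degree barriers are known in kernel regression (Ghorbani et al., 2021). He et al. (2025) stress the role of the conditioning kernel in conditional independence tests. The impossibility theorems of Shah and Peters (2020) and Sutherland (2026) have a different source, since they rely on the conditional margins being unknown.

**Outline.** Section 2 recalls the test and describes the alternatives. Section 3 states the results. The proofs are in the appendices.

## 2 The weighted partial copula test in growing dimension

### 2.1 Set-up and definitions

For each $n$ we observe $n$ independent copies $(X_i,Y_{i1},Y_{i2})$ of $(X,Y_1,Y_2)$, where $X\in\mathbb R^d$ and $d=d_n$. The conditional margins $F_j(\cdot\mid x)$ are continuous. Put
$$U_i=\big(F_1(Y_{i1}\mid X_i),\,F_2(Y_{i2}\mid X_i)\big),\qquad \Pi(u)=u_1u_2 .$$

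A *weight* is a deterministic, real, nonzero function $w=w_n\in L^2(\mathbb R^d)$. Its normalized autocorrelation is
$$K(x)=\|w\|_2^{-2}\int w(t)\,w(t-x)\,dt .$$
With $X'$ an independent copy of $X$, define
$$q_n=E\,K(X-X'),\qquad s_n^2=E\,K(X-X')^2,\qquad \sigma_n=s_n+n^{-1/2}.$$
For $w(t)=\exp(-\gamma\|t\|^2)$ and $X\sim\mathcal N(0,I_d)$, we have
$$K(x)=e^{-\gamma\|x\|^2/2},\qquad q_n=(1+2\gamma)^{-d/2},\qquad s_n=(1+4\gamma)^{-d/4}.\tag{1}$$

### 2.2 The test statistic

Given estimates $\hat F_{n,j}$ of the margins, let $\hat R_{ij}$ be the rank of $\hat F_{n,j}(Y_{ij}\mid X_i)$ among the $n$ values of this form, and let $\hat G_i=(\hat R_{i1}-1,\hat R_{i2}-1)/n$. For $g\in[0,1]^2$, define $\xi(g)\in L^2([0,1]^2)$ by
$$\xi(g)(u)=\mathbf 1\{g_1<u_1,\ g_2<u_2\}-u_1u_2,$$
and put $M(g,g')=\langle\xi(g),\xi(g')\rangle$. The statistic of Bianchi et al. (2020) is
$$\hat T_n=\iint\Big(\frac1n\sum_{i=1}^n\xi(\hat G_i)(u)\,w(t-X_i)\Big)^2du\,dt .$$
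It is convenient to rescale it as
$$S_n=\frac{n\hat T_n}{\|w\|_2^2}=\frac1n\sum_{i,j}M(\hat G_i,\hat G_j)\,K(X_i-X_j).\tag{2}$$

### 2.3 Bootstrap approximation

Draw $X_1^*,\dots,X_n^*$ with replacement from the observed covariates. Independently, draw $U_1^*,\dots,U_n^*$ uniformly on $[0,1]^2$, and set $Y^*_{ij}=\hat F^-_{n,j}(U^*_{ij}\mid X_i^*)$. Recomputing the margins and (2) on this sample gives a replicate $S_n^*$. The *bootstrap test* rejects when $S_n$ exceeds the empirical $(1-\alpha)$-quantile of $B$ replicates. Both $B\ge1$ and $\alpha\in(0,1)$ are fixed.

### 2.4 Single-index alternatives

The first results use the following two assumptions.

**(KM)** The margins are known: $\hat F_{n,j}=F_j$, in the statistic and in the bootstrap.

**(SI)** $X\sim\mathcal N(0,I_d)$, and $C(\cdot\mid x)$ has density $1+h(\cdot,\theta^\top x)$ for a unit vector $\theta$. The measurable function $h$ does not depend on $n$, is not almost everywhere zero, and satisfies $L^{-1}\le1+h\le L$ for some $L$.

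Write $\mathbb P_\theta$ for this model and $\mathbb P_0$ for the same model with $h=0$. Let $Z\sim\mathcal N(0,1)$ and $H(u,z)=\int_0^{u_1}\!\int_0^{u_2}h(v,z)\,dv$, so that $C(u\mid x)-u_1u_2=H(u,\theta^\top x)$. The *order* of the alternative is
$$\ell=\min\big\{j\ge0:\ u\mapsto E[Z^jH(u,Z)]\text{ is not identically zero}\big\}.$$
It is finite because polynomials are dense in the Gaussian $L^2$ space. This is the Hermite rank, also called the information exponent (Ben Arous et al., 2021).

*Remark 1.* We have $\ell\ge1$ exactly when the unweighted partial copula $E\,C(\cdot\mid X)$ equals $\Pi$. These are the alternatives that the weight was introduced to detect.

*Remark 2.* Every order occurs with a smooth $h$. Take $h(u,z)=\varepsilon(1-2u_1)(1-2u_2)\chi^{(\ell)}(z)/\varphi(z)$, where $\varphi$ is the normal density, $\chi$ is a smooth compactly supported density and $\varepsilon$ is small.

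## 3 Main results

### 3.1 A lower bound for all weights

Say that the test is *blind* to the directions $(\theta_n)$ if
$$\sup_t\big|\mathbb P_{\theta_n}(\hat T_n\le t)-\mathbb P_0(\hat T_n\le t)\big|\to0$$
and the rejection probabilities of the bootstrap test under $\mathbb P_{\theta_n}$ and $\mathbb P_0$ differ by $o(1)$.

Say that the weights *separate* $h$ if there are deterministic $t_n$ with $\mathbb P_0(\hat T_n>t_n)\to0$ and $\inf_\theta\mathbb P_\theta(\hat T_n>t_n)\to1$.

**Theorem 1.** *Assume (KM) and (SI) with $\ell\ge1$, and let $(w_n)$ be any sequence of weights.*

*(i) If $d/(n^{1/\ell}\log n)\to\infty$, there are subsets $\Theta_n$ of the unit sphere, of uniform measure tending to one, such that the test is blind to every sequence $\theta_n\in\Theta_n$.*

*(ii) If $\liminf d/(n^{1/\ell}\log n)>0$, there are directions $\theta_n$ such that, for all deterministic $t_n$,*
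$$\mathbb P_0(\hat T_n>t_n)\to0\quad\Longrightarrow\quad\mathbb P_{\theta_n}(\hat T_n>t_n)\to0 .$$

*Remark 3.* The threshold has the following origin. A frequency of $w$ with squared norm $r$ contributes about $ne^{-r}(r/d)^\ell$ to the mean of $S_n$ under the alternative. It also contributes $e^{-r}$ to $q_n$, and hence to the null fluctuations. High frequencies therefore improve the ratio. The diagonal terms of (2), however, fluctuate at order $n^{-1/2}$ for every weight, so the gain stops when $r$ is of order $\log n$.

*Remark 4.* For $\ell\ge2$ the barrier belongs to the statistic and not to the testing problem. Following the projection idea of Escanciano (2006), consider
$$\sup_{\theta,z,u}\Big|\frac1n\sum_i\xi(U_i)(u)\,\mathbf 1\{\theta^\top X_i\le z\}\Big| .$$
The standard Vapnik–Chervonenkis bound puts this within $O_{\mathbb P}(\sqrt{d/n})$ of its population value. That value is zero under $\mathbb P_0$ and at least a positive constant under $\mathbb P_\theta$. So every alternative in (SI) can be detected when $d=o(n)$.

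### 3.2 A Gaussian weight attaining the bound

Define
$$\bar\gamma_n=\min\Big\{\frac1{\sqrt d},\ \frac{\log n}{2d}\Big\}.$$

**Theorem 2.** *Assume (KM) and (SI) with $\ell\ge0$. Let $w_n(t)=\exp(-\gamma_n\|t\|^2)$ with $0<\gamma_n\le\bar\gamma_n$.*

*(i) If $n\gamma_n^\ell\to\infty$, these weights separate $h$, and the power of the bootstrap test tends to one uniformly in $\theta$.*

*(ii) If $n\gamma_n^\ell\to0$, the test is blind to every sequence of directions.*

**Corollary 3.** *Assume (KM) and (SI).*

*(i) If $h$ has order $\ell\ge1$, some sequence of weights separates $h$ if and only if $d=o(n^{1/\ell}\log n)$.*

*(ii) Some sequence of weights separates every $h$ allowed by (SI) if and only if $\log d=o(\log n)$.*

*In both cases one may take $w_n(t)=\exp(-\bar\gamma_n\|t\|^2)$.*

*Remark 5.* The usual scaling $\gamma_n=1/d$ matches the bandwidth to the typical distance between observations. By Theorem 2, its threshold is $d\asymp n^{1/\ell}$. Dividing that bandwidth by a factor of order $\sqrt{\log n}$ multiplies the admissible dimension by $\log n$, and Theorem 1 shows that no weight gains more.

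### 3.3 Estimated margins and the one-sided regime

We now allow estimated margins and an arbitrary law of $X$, which may depend on $n$. The assumptions are the following.

**(CC)** The conditional copula is a copula $C$ that depends neither on $x$ nor on $n$.

**(RC)** The ranks are consistent: $\max_i\|\hat G_i-U_i\|\to0$ and $\max_i\|\hat G_i^*-U_i^*\|\to0$ in probability, where $\hat G_i^*$ is the bootstrap version of $\hat G_i$.

Put
$$\kappa_n=nq_n,\qquad\Delta(C)=\int(1-2\Pi)(C-\Pi)\,du,\qquad\tau(C)=\int(C-\Pi)^2du .$$

**Theorem 4.** *Assume (CC), (RC) and $w_n\ge0$. Then*
$$S_n=\tfrac5{36}+\Delta(C)+\kappa_n\tau(C)+o_{\mathbb P}(1+\kappa_n),\qquad S_n^*=\tfrac5{36}+o_{\mathbb P}(1+\kappa_n).$$
*Suppose further that $C\ne\Pi$ and $\kappa_n\to\kappa\in[0,\infty]$. The power of the bootstrap test then tends to one if $\Delta(C)+\kappa\tau(C)>0$, and to zero if $\Delta(C)+\kappa\tau(C)<0$.*

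We apply this to the linear model of Bianchi et al. (2020, Section 4.1),
$$X\sim\mathcal N(0,I_d),\qquad Y_j=\beta_j^\top X+\epsilon_j,$$
where $(\epsilon_1,\epsilon_2)$ is independent of $X$ and bivariate normal, with standard margins and fixed correlation $a\in(-1,1)$. That paper uses two estimates of the margins. One is the Gaussian distribution function fitted by least squares (LR). The other is the empirical distribution function of the responses of the $k$ nearest neighbors (NN).

**Corollary 5.** *In the linear model, let $w(t)=\exp(-\|t\|^2)$. Use either LR margins with $d\log n=o(n)$, or NN margins with $\beta_1=\beta_2=0$ and a deterministic $k$ such that $k/\log n\to\infty$.*

*(i) If $a>0$, the power of the bootstrap test tends to one.*

*(ii) If $a<0$, the power tends to one when $d-2\log n/\log3\to-\infty$, and to zero when $d-2\log n/\log3\to+\infty$.*

*Remark 6.* Above the threshold, replacing $Y_2$ by $-Y_2$ reverses the decision with probability tending to one. For $n=1000$ the threshold is about $12.6$. The original experiments on this model consider only $a\ge0$, so they could not display the effect.

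*Remark 7.* Compactly supported weights become one-sided even sooner. If $w\ge0$ vanishes outside the unit ball, of volume $v_d$, and $X$ is standard Gaussian, then $q_n\le(4\pi)^{-d/2}\int K\le(4\pi)^{-d/2}v_d$. Hence $\kappa_n\to0$ once $d\ge(2+\varepsilon)\log n/\log\log n$ for some $\varepsilon>0$.

## Conclusion

The weight decides how many covariates the weighted partial copula test can handle. With Gaussian covariates, the weight $\exp(-\|t\|^2)$ loses consistency at logarithmic dimension. With known margins, the best weight reaches exactly $d=o(n^{1/\ell}\log n)$ against single-index alternatives of order $\ell\ge1$. These results concern the statistic (2) with deterministic weights. They do not cover weights learned from the data or statistics with the diagonal removed, and they make no claim about the limiting level of the bootstrap.

## A Basic properties of the statistic

**Notation.** We drop the index $n$ from $q,s,\sigma,\gamma$. Constants hidden in $\lesssim$ may depend on $h$ and, where they appear, on a test function $f$ and a bound $R_0$. They never depend on $n$, $d$, $w$ or $\theta$. All the proofs remain valid along a subsequence of sample sizes. Put
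$$\tilde S_n=(S_n-\tfrac5{36})/\sigma,\qquad\tilde S_n^*=(S_n^*-\tfrac5{36})/\sigma .$$

Let $\phi(x)=w(\cdot-x)/\|w\|_2$. This is a unit vector of $\mathbb H=L^2(\mathbb R^d)$, and $K(x-x')=\langle\phi(x),\phi(x')\rangle$. Define
$$m=E\phi(X),\qquad\Sigma=E[\phi(X)\otimes\phi(X)],\qquad\Gamma=\Sigma-m\otimes m,\qquad\tilde s=\|\Gamma\|_{HS},$$
where $HS$ denotes the Hilbert–Schmidt norm. Then
$$\|m\|^2=q,\qquad\operatorname{tr}\Sigma=1,\qquad\|\Sigma\|_{op}\le\|\Sigma\|_{HS}=s,\qquad\max(q,\tilde s)\le s\le q+\tilde s .$$

Write $\xi_i=\xi(\hat G_i)$ and $M_{ij}=\langle\xi_i,\xi_j\rangle\in[-1,1]$, and set
$$\mathbb C_n=\frac1{\sqrt n}\sum_i\xi_i,\qquad R=1+\|\mathbb C_n\|,\qquad D=\frac1n\sum_iM_{ii},\qquad\rho_i=\frac1{\sqrt n}\sum_{j\ne i}M_{ij}.$$
We have $\xi(g)^2=(1-2\Pi)\xi(g)+\Pi-\Pi^2$ and $\int(\Pi-\Pi^2)=5/36$. Also $\rho_i=\langle\xi_i,\mathbb C_n\rangle-n^{-1/2}M_{ii}$. Therefore
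$$D=\tfrac5{36}+n^{-1/2}\langle1-2\Pi,\mathbb C_n\rangle,\qquad|\rho_i|\le R,\qquad\frac1{\sqrt n}\sum_i\rho_i=\|\mathbb C_n\|^2-D\in[-R^2,R^2].\tag{3}$$
The functions $\xi(g)$ and $\xi(g')$ differ on a set of area at most $|g_1-g_1'|+|g_2-g_2'|$. So $\xi$ is uniformly continuous and $M$ is Lipschitz.

When the ranks come from independent uniform points of $[0,1]^2$, $\mathbb C_n$ is the empirical copula process. By Fermanian et al. (2004), it converges weakly in the supremum norm, hence in $L^2$, to a centered Gaussian process $\mathbb C$ with covariance $\prod_{j=1}^2(u_j\wedge v_j-u_jv_j)$. In particular $R=O_{\mathbb P}(1)$. The covariance operator of $\mathbb C$ is injective, being the tensor square of that of the Brownian bridge.

The main device is to condition on the ranks and let the covariates vary. For $z\in\mathbb H^n$, put
$$S(z)=D+\frac1n\sum_{i\ne j}M_{ij}\langle z_i,z_j\rangle,\qquad v_i(z)=\frac1{\sqrt n}\sum_{j\ne i}M_{ij}z_j .$$
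Then $S_n=S(\phi(X_1),\dots,\phi(X_n))$, and $S(z)$ depends on $z_i$ only through the term $2n^{-1/2}\langle v_i(z),z_i\rangle$.

**Fact 1.** *Fix the ranks, and let $z_1,\dots,z_n$ be independent. The law of $X$ is arbitrary.*

*(a) If each $z_i$ has mean $m$ and second moment operator $\Sigma$, then $ES(z)=(1-q)D+q\|\mathbb C_n\|^2$ and*
$$\frac{2\tilde s^2}{n^2}\sum_{i\ne j}M_{ij}^2\le\operatorname{Var}S(z)\le4R^2q\tilde s+2\tilde s^2 .$$
*In particular $E(S(z)-D)^2\le7R^4s^2$.*

*(b) If $z_i$ has mean $m_i$ and $E[z_i\otimes z_i]\preceq L^2\Sigma$, then, with $V=n^{-1/2}\sum_i\xi_i\otimes m_i$,*
$$E\big(S(z)-D-\|V\|^2\big)^2\lesssim s\|V\|^2+s^2 .$$

*Proof.* Let $\Gamma_i$ be the covariance operator of $z_i$, and let $\bar v_i=Ev_i(z)$. The Hoeffding decomposition gives $ES(z)=S(Ez_1,\dots,Ez_n)$ and
$$\operatorname{Var}S(z)=\frac4n\sum_i\langle\bar v_i,\Gamma_i\bar v_i\rangle+\frac2{n^2}\sum_{i\ne j}M_{ij}^2\operatorname{tr}(\Gamma_i\Gamma_j).$$
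In case (a), $\bar v_i=\rho_im$ and $\Gamma_i=\Gamma$, so the claims follow from (3).

In case (b), $\|m_i\|^2\le L^2s$. Hence $ES(z)=D+\|V\|^2-n^{-1}\sum_iM_{ii}\|m_i\|^2=D+\|V\|^2+O(s)$. The vector $\bar v_i+n^{-1/2}M_{ii}m_i$ is the contraction of $V$ with $\xi_i$, so $\|\bar v_i\|\le\|V\|+L\sqrt s$. The bound $\Gamma_i\preceq L^2\Sigma$ completes the proof. ∎

**Fact 2.** *Under (KM), $\tilde S_n$ is tight under $\mathbb P_0$. The replicate $\tilde S^*_n$ is tight, and its law is the same under $\mathbb P_0$ and every $\mathbb P_\theta$.*

*Proof.* Under $\mathbb P_0$ the ranks are independent of the covariates, so Fact 1(a) and (3) apply. The bootstrap uses the data only through the covariates, whose law does not depend on $h$. Apply Fact 1(a) to their empirical law. Then $s^2$ is replaced by $n^{-2}\sum_{i,j}K(X_i-X_j)^2$, whose mean is at most $s^2+1/n\le\sigma^2$. ∎

## B Proof of Theorem 1

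**Notation.** Since $\ell\ge1$, we have $Eh(u,Z)=0$ for almost every $u$. Under $\mathbb P_\theta$ the $U_i$ are therefore independent and uniform on the square, as under $\mathbb P_0$. Given $\mathbf U=(U_1,\dots,U_n)$, the $X_i$ are independent, and $X_i$ has density $1+h(U_i,\theta^\top x)$ with respect to $\mathcal N(0,I_d)$. The first two conditional moments of $\phi(X_i)$ are thus $m+b(U_i)$ and $\Sigma+A(U_i)$, where
$$b(u)=E[h(u,\theta^\top X)\phi(X)],\qquad A(u)=E[h(u,\theta^\top X)\,\phi(X)\otimes\phi(X)].$$
Define
$$J_n(\theta)=\frac n\sigma\int\|b(u)\|^2du+\frac n{\sigma^2}\int\|A(u)\|_{HS}^2\,du .$$

By Plancherel's theorem, $K$ is the characteristic function of a probability measure $\pi$, proportional to the squared modulus of the Fourier transform of $w$. For bounded $g$, put $\hat g(t)=E[g(Z)e^{itZ}]$. Splitting $X$ along $\theta$ and its orthogonal complement gives
$$\big\|E[g(\theta^\top X)\phi(X)]\big\|^2=\int e^{-\|\omega\|^2+(\theta^\top\omega)^2}\,|\hat g(\theta^\top\omega)|^2\,\pi(d\omega).\tag{4}$$
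The same formula holds for $\phi\otimes\phi$ with $\pi*\pi$ in place of $\pi$, since its kernel is $K^2$. Taking $g=1$ shows that the integral of $e^{-\|\omega\|^2}$ is $q$ under $\pi$ and $s^2$ under $\pi*\pi$.

For almost every $u$, $E[Z^jh(u,Z)]=0$ for all $j<\ell$. Taylor's formula for $e^{itZ}$ then yields
$$|\hat h(u,t)|^2\lesssim\min(1,t^{2\ell}).\tag{5}$$

**Preliminary results.** The first fact is the only step that uses the translation structure of the weight.

**Fact 3.** *If $d^\ell\ge n\ge3$ and $\theta$ is uniform on the sphere, then $E\,J_n(\theta)\lesssim n(\log n/d)^\ell$ for every weight.*

*Proof.* Let $r=\|\omega\|^2$, and let $\vartheta$ be the first coordinate of $\theta$. By (5), the average over $\theta$ of the integrand in (4), with $g=h(u,\cdot)$, is at most a constant times
$$I(r)=E\big[e^{-r(1-\vartheta^2)}\min(1,r^\ell\vartheta^{2\ell})\big].$$
For every integer $j\ge1$,
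$$E\vartheta^{2j}=\frac{EZ^{2j}}{d(d+2)\cdots(d+2j-2)}\le d^{-j}EZ^{2j}.$$
If $r\le d/4$, expanding the exponential therefore gives
$$I(r)\le e^{-r}(r/d)^\ell\,E[Z^{2\ell}e^{Z^2/4}].$$
Now $e^{-r}r^\ell\le(2\log n)^\ell e^{-r}$ for $r\le2\log n$, and $e^{-r}r^\ell\lesssim e^{-r/2}\le1/n$ for larger $r$. If $r>d/4$, then
$$I(r)\le Ee^{-(d/4)(1-\vartheta^2)}\le e^{-d/4}Ee^{Z^2/4}\lesssim d^{-2\ell}\le d^{-\ell}/n .$$
In all cases $I(r)\lesssim(\log n/d)^\ell(e^{-r}+1/n)$. Integrate against $\pi$ and $\pi*\pi$, and use $q+1/n\le\sigma$ and $s^2+1/n\le\sigma^2$. ∎

The next fact is a Lindeberg replacement argument, as used for polynomials by Rotar' (1979) and Mossel et al. (2010). Call a random element $\zeta$ of $\mathbb H$ *admissible* in either of two cases:

- $\zeta=\phi(X')$, where $X'$ has density at most $L$ with respect to $\mathcal N(0,I_d)$;
- $\zeta$ is Gaussian with mean $m$ and covariance $\Gamma$.

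**Fact 4.** *Fix the ranks, with $R\le R_0$. Let $z_i$ be independent copies of $\phi(X)$. Let $z'_i$ be independent and admissible, with first two moments $m+b_i$ and $\Sigma+A_i$. Suppose that*
$$\sum_i\|b_i\|^2\le\varepsilon^2\sigma,\qquad\sum_i\|A_i\|_{HS}^2\le\varepsilon^2\sigma^2,\qquad0\le\varepsilon\le1 .$$
*Then, for every bounded $f$ with three bounded derivatives,*
$$\Big|Ef\Big(\frac{S(z')-5/36}\sigma\Big)-Ef\Big(\frac{S(z)-5/36}\sigma\Big)\Big|\lesssim\varepsilon+n^{-1/4}.$$

*Proof.* Every admissible $\zeta$ satisfies, for all $x\in\mathbb H$,
$$E\langle\zeta,x\rangle^2\lesssim\langle x,\Sigma x\rangle,\qquad E\langle\zeta,x\rangle^4\lesssim\|x\|^2\langle x,\Sigma x\rangle,\qquad E\big[(1+\|\zeta\|^2)\langle\zeta,\Sigma\zeta\rangle\big]\lesssim s^2 .\tag{6}$$
In the first case this follows from $\|\zeta\|=1$ and the density bound. In the second it follows from Cauchy–Schwarz and the inequality $E\|G\|^4\le3(E\|G\|^2)^2$ for Gaussian $G$.

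Take $z$ and $z'$ independent, and replace $z_i$ by $z_i'$ one index at a time. At step $i$, let
$$v=n^{-1/2}\Big(\sum_{j<i}M_{ij}z_j'+\sum_{j>i}M_{ij}z_j\Big),\qquad\bar v=Ev=\rho_im+n^{-1/2}\sum_{j<i}M_{ij}b_j .$$
Then $\|\bar v\|\le R\sqrt q+\varepsilon\sqrt\sigma\lesssim\sqrt\sigma$ and $E\|v\|^2\lesssim1$. By independence and (6),
$$E\langle v-\bar v,x\rangle^2\lesssim\langle x,\Sigma x\rangle,$$
$$E\langle v-\bar v,x\rangle^4\lesssim\langle x,\Sigma x\rangle^2+n^{-1}\|x\|^2\langle x,\Sigma x\rangle\lesssim\sigma\|x\|^2\langle x,\Sigma x\rangle .$$
In particular $E\langle v,x\rangle^2\lesssim\sigma\|x\|^2$.

Let $\zeta$ be $z_i$ or $z_i'$. It is independent of $v$, so the last two displays and (6) give
$$E\langle v,\zeta\rangle^2\lesssim s\|\bar v\|^2+s^2\lesssim\sigma^2,\qquad E\langle v,\zeta\rangle^4\lesssim s\|\bar v\|^4+\sigma s^2\lesssim\sigma^3 .$$
By Cauchy–Schwarz, $E|\langle v,\zeta\rangle|^3\lesssim\sigma^{5/2}$.

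Expand $f$ to second order in the increment $2\langle v,\zeta\rangle/(\sqrt n\sigma)$. Step $i$ changes the expectation by at most a constant times
$$\frac{E|\langle v,b_i\rangle|}{\sqrt n\,\sigma}+\frac{E|\langle v,A_iv\rangle|}{n\sigma^2}+\frac{\sigma^{5/2}}{n^{3/2}\sigma^3}\ \lesssim\ \frac{\|b_i\|}{\sqrt{n\sigma}}+\frac{\|A_i\|_{HS}}{n\sigma^2}+\frac1{n^{3/2}\sqrt\sigma}.$$
The sum of the right side over $i$ is at most $\varepsilon+\varepsilon/(\sqrt n\sigma)+(n\sigma)^{-1/2}$. Since $\sigma\ge n^{-1/2}$, the result follows. ∎

To pass from smooth functions to critical values, we need to know the possible null limits. Consider variables
$$Q=c+\mu_0g_0+\sum_{k\ge1}\big\{\lambda_k(g_k^2-1)+\mu_kg_k\big\},\tag{7}$$
with independent standard normal $g_k$ and square-summable coefficients. Call $Q$ *proper* if all $\lambda_k\ge0$ and $\operatorname{Var}Q>0$. A proper variable has no atom and is unbounded above, because one of its independent summands has both properties. The following compactness statement is classical in substance (Sevastyanov, 1961).

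**Fact 5.** *Let $Q_n$ have the form (7), with bounded means, variances bounded away from $0$ and $\infty$, and $\inf_k\lambda_{nk}\ge-o(1)$. Then a subsequence converges in law to a proper variable.*

*Proof.* Absorb the terms with $\lambda_{nk}=0$ into $\mu_{n0}g_0$, and order the others by decreasing $|\lambda_{nk}|$. Then $|\lambda_{nk}|=O(k^{-1/2})$ uniformly in $n$. Extract a subsequence along which the mean, the variance and all coefficients converge. The limits of the $\lambda_{nk}$ are nonnegative.

If $k_n\to\infty$ slowly enough, the sum over $1\le k\le k_n$ converges in $L^2$. The remaining centered part is independent of this sum and has a convergent variance. Each of its cumulants of order at least three is $O(\max_{k>k_n}|\lambda_{nk}|)=o(1)$, so it is asymptotically normal, possibly degenerate. The limit thus has the form (7), and its variance is $\lim\operatorname{Var}Q_n>0$. ∎

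**Fact 6.** *Under (KM) and $\mathbb P_0$, every subsequential limit law $\nu$ of $\tilde S_n$ has no atom and has support unbounded above.*

*Proof.* Passing to a further subsequence, assume that $\tilde s/\sigma$, $q/\sigma$ and $(1-q)/(\sqrt n\sigma)$ converge to $a_0$, $a_1$ and $a_2$. By Fact 1(a) and (3),
$$E[\tilde S_n\mid\mathbf U]=\frac q\sigma\Big(\|\mathbb C_n\|^2-\frac5{36}\Big)+\frac{1-q}{\sqrt n\,\sigma}\langle1-2\Pi,\mathbb C_n\rangle .\tag{8}$$

Suppose first that $a_0=0$. Then $\operatorname{Var}(\tilde S_n\mid\mathbf U)\to0$ in probability, and $a_1+a_2=1$ because $q\le s\le q+\tilde s$. So $\nu$ is the law of
$$a_1\big(\|\mathbb C\|^2-\tfrac5{36}\big)+a_2\langle1-2\Pi,\mathbb C\rangle .$$
This variable is proper, by the Karhunen–Loève expansion and the injectivity of the covariance of $\mathbb C$.

Suppose now that $a_0>0$. Let $z_i'$ be independent Gaussian admissible elements, independent of $\mathbf U$, and put $Q_n=(S(z')-5/36)/\sigma$. By Fact 4 with $\varepsilon=0$, $Q_n$ also converges in law to $\nu$.

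Given $\mathbf U$, the variable $Q_n$ has the form (7). Its $\lambda_k$ are the products of an eigenvalue of $\Gamma/\sigma$ and an eigenvalue of the matrix $(n^{-1}M_{ij}\mathbf 1\{i\ne j\})$. The former lie in $[0,1]$. The latter are at least $-1/n$, since $(M_{ij})$ is a Gram matrix with diagonal at most one. Hence $\lambda_k\ge-1/n$.

The ranks are consistent and $M$ is Lipschitz, so $n^{-2}\sum_{i\ne j}M_{ij}^2$ converges in probability to $c_0=EM(U_1,U_2)^2>0$. Let $\Omega_n$ be the event on which this average exceeds $c_0/2$ and $R\le R_0$. For any $\eta\in(0,1)$, a large $R_0$ gives $\mathbb P_0(\Omega_n)\ge1-\eta$ eventually. By (8) and Fact 1(a), Fact 5 applies to the conditional laws of $Q_n$ along any sequence of values of $\mathbf U$ in $\Omega_n$.

If $\nu(\{t\})>2\eta$, there would be $\delta_n\to0$ and such a sequence with $\mathbb P(|Q_n-t|\le\delta_n\mid\mathbf U)\ge\eta$. If $\nu((t,\infty))=0$, there would be such a sequence with $\mathbb P(Q_n>t+1\mid\mathbf U)\to0$. Both contradict Fact 5. Since $\eta$ is arbitrary, the proof is complete. ∎

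The last ingredient shows that the bootstrap law is asymptotically nonrandom. Write $\mathbf X=(X_1,\dots,X_n)$.

**Fact 7.** *Under (KM), $E[f(\tilde S_n^*)\mid\mathbf X]-Ef(\tilde S^*_n)\to0$ in probability for every bounded $f$ with two bounded derivatives.*

*Proof.* Here $M_{ij}$, $D$ and $R$ refer to the bootstrap ranks, which are independent of $\mathbf X$ and of the resampled indices. Since $R=O_{\mathbb P}(1)$, we may fix these ranks with $R\le R_0$. It then suffices to show that $G=E[f(\tilde S_n^*)\mid\mathbf X]$ has variance $\lesssim n^{-1/2}$.

Let $\zeta=\phi(X_1)$. Draw $z_1,\dots,z_n$ with replacement from $\phi(X_2),\dots,\phi(X_n)$, and let $\eta_i$ be independent Bernoulli variables with mean $1/n$. Then $z_i^*=z_i+\eta_i(\zeta-z_i)$ is a bootstrap sample. Let $G^\circ$ be defined like $G$, with $z$ in place of $z^*$. It does not depend on $X_1$, so symmetry and the Efron–Stein inequality give
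$$\operatorname{Var}G\le nE(G-G^\circ)^2 .$$

Put $\delta=S(z^*)-S(z)$, $y=E[\langle\zeta,z_1\rangle^2\mid\mathbf X]$ and $y'=E[\langle z_1,z_2\rangle^2\mid\mathbf X]$. Since $S$ is affine in each argument,
$$E[\delta\mid\mathbf X,z]=\Big\{\Big(1-\frac1n\Big)^2-1\Big\}(S(z)-D)+\frac2n\Big(1-\frac1n\Big)\Big\langle\zeta,\frac1{\sqrt n}\sum_j\rho_jz_j\Big\rangle+\frac{\|\mathbb C_n\|^2-D}{n^2}.$$
Given $\mathbf X$, the second moment of $S(z)-D$ is $\lesssim y'$ by Fact 1(a). That of the inner product is at most $(R^4+R^2)y$ by (3). Hence
$$E\big[\,|E[\delta\mid\mathbf X,z]|\,\bigm|\mathbf X\big]\lesssim\frac{\sqrt{y+y'}}n+\frac1{n^2}.$$

Next, $\delta$ differs from $2n^{-1/2}\sum_i\eta_i\langle v_i(z),\zeta-z_i\rangle$ by at most $4(\sum_i\eta_i)^2/n$. Given $\mathbf X$, the second moments of $\langle v_i(z),\zeta\rangle$ and $\langle v_i(z),z_i\rangle$ are at most $(R^2+1)y$ and $(R^2+1)y'$. Using $E(\sum_i\eta_ic_i)^2\le2n^{-1}\sum_ic_i^2$ for real $c_i$, and $E(\sum_i\eta_i)^4\lesssim1$, we get
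$$E[\delta^2\mid\mathbf X]\lesssim\frac{y+y'}n+\frac1{n^2}.$$
Taylor's formula and $\sigma^2\ge1/n$ now give
$$|G-G^\circ|\lesssim\frac1n\Big(1+\frac{y+y'}{\sigma^2}\Big).$$

Finally, $y=(n-1)^{-1}\sum_{j\ge2}K(X_1-X_j)^2$. The variable $\langle\zeta,\Sigma\zeta\rangle$ is at most $s$ and has mean $s^2$, so
$$Ey^2\le E\langle\zeta,\Sigma\zeta\rangle^2+\frac{s^2}{n-1}\lesssim\sigma^3 .$$
The variable $y'$ is at most $1/(n-1)$ plus an average of variables distributed as $y$, so $Ey'^2\lesssim\sigma^3$ too. Therefore $\operatorname{Var}G\lesssim1/(n\sigma)\le n^{-1/2}$. ∎

**Fact 8.** *Under (KM) and (SI) with $\ell\ge1$, if $J_n(\theta_n)\to0$, the test is blind to $(\theta_n)$.*

*Proof.* By Markov's inequality, there is $\varepsilon_n\to0$ such that $b_i=b(U_i)$ and $A_i=A(U_i)$ satisfy the conditions of Fact 4 with probability tending to one. The law of $\mathbf U$ is the same under both hypotheses, and $R=O_{\mathbb P}(1)$. Integrating Fact 4 over $\mathbf U$ therefore gives $E_{\theta_n}f(\tilde S_n)-E_0f(\tilde S_n)\to0$.

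By Fact 2, every subsequence has a further subsequence along which $\tilde S_n$ converges in law to some $\nu$ under $\mathbb P_0$, and $\tilde S_n^*$ to some $\nu^*$. Then $\tilde S_n$ also converges to $\nu$ under $\mathbb P_{\theta_n}$. By Fact 6, $\nu$ has no atom, so both distribution functions converge uniformly. This is the first part of blindness.

Given the data, the $B$ replicates are independent, with a law that depends only on $\mathbf X$. Apply Fact 7 to products of smooth test functions. It shows that $\tilde S_n$ and its replicates converge jointly to $\nu\otimes(\nu^*)^{\otimes B}$ under both hypotheses. The boundary of the rejection region is null for this law, since $\nu$ has no atom. The two rejection probabilities thus have the same limit. ∎

**End of the proof.** Put $\Lambda_n=n(\log n/d)^\ell$. In both parts of the theorem $d^\ell\ge n$ eventually, so Fact 3 applies.

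In part (i), $\Lambda_n\to0$. The set $\Theta_n=\{\theta:J_n(\theta)\le\sqrt{\Lambda_n}\}$ has measure $1-O(\sqrt{\Lambda_n})$, and Fact 8 gives the result.

In part (ii), $\Lambda_n=O(1)$, so there are $\theta_n$ with $J_n(\theta_n)=O(1)$. Apply Fact 1(b) given $\mathbf U$, with $m_i=m+b(U_i)$. We have
$$\|V\|\le R\sqrt q+\Big(\sum_i\|b(U_i)\|^2\Big)^{1/2}=O_{\mathbb P}(\sqrt\sigma).$$
Together with (3), this shows that $\tilde S_n$ is tight under $\mathbb P_{\theta_n}$. On the other hand, by Facts 2 and 6, $\mathbb P_0(\tilde S_n>\tilde t_n)\to0$ forces $\tilde t_n\to\infty$. Hence $\mathbb P_{\theta_n}(\tilde S_n>\tilde t_n)\to0$. ∎

## C Proofs of Theorem 2 and Corollary 3

### C.1 Proof of Theorem 2

**Preliminary results.** By rotation invariance, nothing depends on $\theta$. From (1) and $\gamma\le\bar\gamma_n\le1$,
$$q\ge e^{-\gamma d}\ge n^{-1/2},\qquad\frac sq\le(1+4\gamma^2)^{d/4}\le e^{\gamma^2d}\le e .$$
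Thus $q\le\sigma\le4q$. Here $\pi=\mathcal N(0,\gamma I_d)$, and (4) becomes
$$\big\|E[g(\theta^\top X)\phi(X)]\big\|^2=q\sqrt{1+2\gamma}\;E|\hat g(\sqrt\gamma Z)|^2 .\tag{9}$$
For $\phi\otimes\phi$, replace $q$ by $s^2$ and $\gamma$ by $2\gamma$. When $\ell\ge1$, (5) gives for almost every $u$
$$\|b(u)\|^2\lesssim q\gamma^\ell,\qquad\|A(u)\|_{HS}^2\lesssim s^2\gamma^\ell .\tag{10}$$

In the other direction, for every $\ell\ge0$,
$$t^{-2\ell}\int|\hat H(u,t)|^2du\ \longrightarrow\ \frac1{(\ell!)^2}\int\big(E[Z^\ell H(u,Z)]\big)^2du>0\qquad(t\to0).$$
So the left side is bounded below on some range $0<|t|\le t_0$. Apply (9) with $g=H(u,\cdot)$, integrate over $u$, and restrict the expectation to $|Z|\le t_0$. This gives $c>0$ such that
$$\big\|E_\theta[\xi(U_1)\otimes\phi(X_1)]\big\|^2\ge c\,q\gamma^\ell .\tag{11}$$

**End of the proof.** In part (ii), necessarily $\ell\ge1$. By (10), $J_n(\theta)\lesssim n\gamma^\ell\to0$, and Fact 8 applies.

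For part (i), let $m_i=E_\theta[\phi(X_i)\mid U_i]$. The conditional density of $X_i$ given $U_i$, relative to $\mathcal N(0,I_d)$, is at most $L^2$. So Fact 1(b) applies given $\mathbf U$.

Put $p_i=m_i-m$ if $\ell\ge1$, and $p_i=m_i$ if $\ell=0$. In both cases $p_i$ is a function of $U_i$, and
$$\|p_i\|^2\lesssim q\gamma^\ell,\qquad E_\theta[\xi(U_i)\otimes p_i]=E_\theta[\xi(U_i)\otimes\phi(X_i)],\qquad V=\frac1{\sqrt n}\sum_i\xi_i\otimes p_i+O_{\mathbb P}(\sqrt q).$$
For $\ell\ge1$ these follow from (10), from $E_\theta\xi(U_i)=0$, and from $\|\mathbb C_n\otimes m\|\le R\sqrt q$. For $\ell=0$ the first follows from $\|m_i\|^2\le L^2s$, and the others are immediate.

By the Glivenko–Cantelli theorem, $\max_i\|\xi_i-\xi(U_i)\|\to0$ in probability. Chebyshev's inequality in Hilbert space then gives
$$\frac1n\sum_i\xi_i\otimes p_i=E_\theta[\xi(U_1)\otimes\phi(X_1)]+o_{\mathbb P}\big(\sqrt{q\gamma^\ell}\big).$$
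By (11) and $n\gamma^\ell\to\infty$, we have $\|V\|^2\ge(c/2)\,nq\gamma^\ell$ with probability tending to one. Thus $\|V\|^2/\sigma\to\infty$, and Fact 1(b) yields $S_n-D=\|V\|^2(1+o_{\mathbb P}(1))$.

If $\ell\ge1$, then $D-5/36=O_{\mathbb P}(\sigma)$ by (3). If $\ell=0$, then $0\le D\le1$ while $nq\ge\sqrt n$. In both cases $\tilde S_n\to\infty$ in $\mathbb P_\theta$-probability. By Fact 2, the null statistic and the replicates are tight. This proves the claim on the bootstrap test. Any critical value for $\tilde S_n$ that tends to infinity slowly enough gives separation. ∎

### C.2 Proof of Corollary 3

Either $\bar\gamma_n=\log n/(2d)$, or $\bar\gamma_n=d^{-1/2}\ge2/\log n$. Hence $d=o(n^{1/\ell}\log n)$ implies $n\bar\gamma_n^\ell\to\infty$, and Theorem 2(i) gives separation. If $d\ne o(n^{1/\ell}\log n)$, Theorem 1(ii) applies along a subsequence and excludes separation. This proves (i).

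If $\log d=o(\log n)$, then $n\bar\gamma_n^\ell\to\infty$ for every $\ell\ge0$. Otherwise $d\ge n^\varepsilon$ along a subsequence, for some $\varepsilon>0$. By (i), an alternative of order $\ell>1/\varepsilon$ is then separated by no sequence of weights. Such an alternative exists by Remark 2. ∎

## D Proofs of Theorem 4 and Corollary 5

### D.1 Proof of Theorem 4

Write $K_{ij}=K(X_i-X_j)$. Since $w\ge0$, we have $0\le K\le1$, so $s^2\le q$ and $E[n^{-1}\sum_{i,j}K_{ij}]\le1+\kappa_n$. As $M$ is Lipschitz, (RC) shows that replacing each $\hat G_i$ by $U_i$ in (2) changes $S_n$ by $o_{\mathbb P}(1+\kappa_n)$.

After this replacement, the diagonal part converges in probability to
$$E\|\xi(U_1)\|^2=\tfrac5{36}+\langle1-2\Pi,C-\Pi\rangle=\tfrac5{36}+\Delta(C).$$
Under (CC), $U_i$ is independent of $X_i$. The off-diagonal part therefore has mean $(n-1)q\,\|E\xi(U_1)\|^2=(n-1)q\,\tau(C)$. Its variance is at most
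$$4nE[K_{12}K_{13}]+2EK_{12}^2=4n\langle m,\Sigma m\rangle+2s^2\le4\kappa_ns+2s^2\le\frac{4\kappa_n^{3/2}}{\sqrt n}+\frac{2\kappa_n}n .$$
This is $o((1+\kappa_n)^2)$, which proves the expansion of $S_n$.

In the bootstrap, $EK(X_1^*-X_2^*)\le q+1/n=(1+\kappa_n)/n$. So the $\hat G_i^*$ may likewise be replaced by the $U_i^*$. The diagonal part then converges to $5/36$. Since $E\xi(U_i^*)=0$, the off-diagonal terms for distinct unordered pairs are centered and uncorrelated. Their total contribution has variance at most $2(1+\kappa_n)/n$. This proves the expansion of $S_n^*$.

For each of the $B$ replicates, we obtain
$$\frac{S_n-S_n^*}{1+\kappa_n}=\frac{\Delta(C)+\kappa_n\tau(C)}{1+\kappa_n}+o_{\mathbb P}(1).$$
The statement on the power follows, since $\tau(C)>0$ when $C\ne\Pi$. ∎

### D.2 Proof of Corollary 5

**Preliminary results.** Let $\Phi$ be the standard normal distribution function.

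**Fact 9.** *Assumption (RC) holds in both settings of the corollary.*

*Proof.* Fix $j$. If numbers $t_i$ satisfy $\max_i|t_i-U_{ij}|\le\eta$, the rank of $t_i$ lies between $\#\{l:U_{lj}<U_{ij}-2\eta\}$ and $\#\{l:U_{lj}\le U_{ij}+2\eta\}$. By the Glivenko–Cantelli theorem, it suffices to find $t_i$ that have the ranks $\hat R_{ij}$ and satisfy this bound with $\eta=o_{\mathbb P}(1)$. The same reduction applies to the bootstrap sample.

*LR margins.* Let $P$ be the hat matrix and $\epsilon$ the vector of errors. The ranks are those of $t_i=\Phi(\epsilon_i-(P\epsilon)_i)$, while $U_{ij}=\Phi(\epsilon_i)$. Given the covariates, $(P\epsilon)_i\sim\mathcal N(0,P_{ii})$. It is thus enough to show that $\log n\cdot\max_iP_{ii}\to0$ in probability.

The smallest singular value of an $N\times d$ standard Gaussian matrix is at least $\sqrt N-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Also $\max_i\|X_i\|^2=O_{\mathbb P}(d+\log n)$. Hence $\max_iP_{ii}=O_{\mathbb P}((d+\log n)/n)$, which suffices.

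The bootstrap sample follows a Gaussian linear model with errors proportional to $\Phi^{-1}(U_{ij}^*)$. With probability tending to one, it contains at least $n/2$ distinct indices, chosen independently of the covariates. Its Gram matrix dominates that of these distinct rows, so the same bound holds for its hat matrix.

*NN margins.* Here the responses are independent of the covariates. After an increasing transformation, we may assume $Y_{ij}=U_{ij}$. Given the covariates, each $\hat F_{n,j}(\cdot\mid X_i)$ is the empirical distribution function of at least $k$ independent uniform variables. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give
$$\eta:=\max_i\sup_{y\in[0,1]}|\hat F_{n,j}(y\mid X_i)-y|=O_{\mathbb P}\big(\sqrt{\log n/k}\big)=o_{\mathbb P}(1).$$
This proves the first half of (RC), and it implies $|Y_{ij}^*-U_{ij}^*|\le\eta$.

The bootstrap neighbors are selected from the covariates alone. The same inequality, applied to the $U_{ij}^*$, shows that the bootstrap margins at the points $X_i^*$ are uniformly within $\eta+O_{\mathbb P}(\sqrt{\log n/k})$ of the identity. This proves the second half. ∎

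**Fact 10.** *If $C_a$ is the Gaussian copula with correlation $a\ne0$, then $\Delta(C_a)$ has the sign of $a$.*

*Proof.* Let $\Phi_j=\Phi(\epsilon_j)$. Hoeffding's covariance identity gives
$$\Delta(C_a)=\operatorname{Cov}(\Phi_1,\Phi_2)-\tfrac12\operatorname{Cov}(\Phi_1^2,\Phi_2^2).$$
Put $\Psi_j=\Phi_j-1/2$. The pair $(\Psi_1,\Psi_2)$ has the same law as its negative, so $\operatorname{Cov}(\Psi_1^2,\Psi_2)=\operatorname{Cov}(\Psi_1,\Psi_2^2)=0$. Hence
$$2\Delta(C_a)=\operatorname{Cov}(\Psi_1,\Psi_2)-\operatorname{Cov}(\Psi_1^2,\Psi_2^2).$$
The first covariance is $\arcsin(a/2)/(2\pi)$, by the formula for Spearman's correlation of a normal pair. Since $\Psi_j^2$ is an even function of $\epsilon_j$, Mehler's formula writes the second as $\sum_{r\ge1}c_r^2a^{2r}$, with $\sum_rc_r^2=\operatorname{Var}\Psi_1^2=1/180$. It therefore lies in $[0,a^2/180]$.

Thus $\Delta(C_a)<0$ for $a<0$. For $a>0$, we have $2\Delta(C_a)\ge a/(4\pi)-a^2/180>0$. ∎

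**End of the proof.** Assumption (CC) holds with $C=C_a$, and (RC) holds by Fact 9. By (1), $\kappa_n=n3^{-d/2}$.

If $a>0$, Fact 10 gives $\Delta(C_a)+\kappa\tau(C_a)>0$ for every $\kappa\in[0,\infty]$. Theorem 4, applied along subsequences on which $\kappa_n$ converges, proves (i).

If $a<0$, the two conditions in (ii) mean $\kappa_n\to\infty$ and $\kappa_n\to0$ respectively. The result follows from Theorem 4, since $\tau(C_a)>0$ and $\Delta(C_a)<0$. ∎
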